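# A SHORT PROOF OF THE EFFICIENCY OF GAUSSIAN MIXTURE IMPORTANCE SAMPLING FOR RARE-EVENT GRADIENT ESTIMATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Importance sampling (IS) schemes built for a rare-event probability can often be reused for gradients. Bai, He, Lam, Jiang, and Fu proved this for a Gaussian mixture sampler when the input is Gaussian, the integrand is piecewise polynomial, and the rare event is that a fixed piecewise linear function exceeds a level $\gamma$. We give a short proof of their theorem that needs no Gaussian tail asymptotics. It places one small ball inside the rare-event set, using only that a polyhedron is the sum of a polytope and a cone. In the same setting, with dimension $d$, integrand of degree at most $k$, and $n$ mixture components, the proof bounds the ratio of the second moment to the squared rare-event probability by $O(n\gamma^{2k+d})$. An example attains this degree.

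## 1 INTRODUCTION

Optimizing a tail-related performance measure, or assessing its sensitivity, requires the gradient of an expectation over a rare event. Infinitesimal perturbation analysis (IPA) and the likelihood ratio (LR) method express this gradient as another expectation over the same event (see Fu 2006). Crude Monte Carlo seldom hits the event, so one would like to reuse an importance sampling (IS) scheme that is efficient for its probability.

Theorem 1 of Bai et al. (2022a) justifies this reuse for Gaussian inputs, piecewise polynomial integrands, and events $\{g(X)\ge\gamma\}$ with $g$ piecewise linear. The event is split into polyhedra, and the sampler mixes Gaussians centered at their most likely points, called dominating points. The theorem states that the second moment of the estimator, divided by the squared probability of the event, does not grow exponentially in $\gamma$.

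The only proof we know is the original one, which rests on Lemmas 7.1 and 7.2 of Bai et al. (2022b). These lemmas describe each polyhedron near its dominating point by a full-rank system of constraints and give two-sided asymptotics for its probability. The asymptotics extend techniques of Hashorva and Hüsler (2003) through inner and outer approximations of the set. The second moment is then estimated polyhedron by polyhedron, by a change of variables and an eigenvalue bound.

In this paper, we replace all of that with one pointwise inequality. For a standard Gaussian input in $\mathbb R^d$ and large $\gamma$, almost every point $x$ of the rare-event set satisfies
$$e^{-\|x\|^2/2}\le C(1+\|x\|)^d\,P(g(X)\ge\gamma).$$
Since the inequality does not single out any point, we never need to know how the dominating points move with $\gamma$ or which constraints are active there. It bounds the likelihood ratio directly by a polynomial multiple of the rare-event probability, and one integration finishes the proof. The argument also gives the explicit degree $2k+d$ for integrands of degree at most $k$. Bai et al. (2022a) left an explicit polynomial bound as future work.

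We briefly review the ideas that we borrow. The half-space bound on the likelihood ratio in Step 2 of our proof is the classical dominating-point argument (Ney 1983; Sadowsky and Bucklew 1990), which Bai et al. (2022a) also use. The truncation in Step 3 is standard. Bounding a probability from below by the mass of a small body near a dominating point is also familiar. Ney (1983) treats dilations of one convex set, and Arief et al. (2021) treat orthogonally monotone sets, which contain a box at each of their points. The sets considered here need not be dilations or monotone. Our contribution is Step 1, which obtains such a body from the decomposition of polyhedra, uniformly in the point and in $\gamma$. Finally, Bai et al. (2023) showed in examples that the degree of growth of the relative error can depend on the dimension.

Section 2 states and proves the theorem. Section 3 gives two examples that show its limits, and Section 4 concludes.

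## 2 EFFICIENCY OF THE MIXTURE SAMPLER

The quantity to be estimated is
$$\mathbb E\left[f(X)1\{g(X)\ge\gamma\}\right].\tag{1}$$
Write $S_\gamma=\{x:g(x)\ge\gamma\}$ and $P_\gamma=P(X\in S_\gamma)$. We work under the assumption of Bai et al. (2022a), with its terms spelled out.

**Assumption 1** The following hold, with $\mu,\Sigma,f,g$ fixed as $\gamma\to\infty$.

(a) $X\sim N(\mu,\Sigma)$ in $\mathbb R^d$, with $\Sigma$ positive definite.

(b) $g$ is piecewise linear: finitely many closed polyhedra $R_j$ cover $\mathbb R^d$, and $g$ equals an affine function $\ell_j$ on the interior of $R_j$. Continuity is not required.

(c) $f$ is piecewise polynomial with finitely many pieces, each of degree at most $k$.

(d) For every large $\gamma$, the set $S_\gamma$ is split, up to boundaries, into $n\ge1$ full-dimensional closed polyhedra $K_1,\dots,K_n$, and $f$ is a polynomial on each of them.

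The polyhedra $K_i$ vary with $\gamma$. Bai et al. (2022a) treat $n$ as a constant, and $n$ is indeed bounded for the split induced by the pieces of $f$ and $g$. We allow any split and keep $n$ in the bound.

Both kinds of gradient estimator have the form (1). Let $h$ be a piecewise polynomial performance function, and consider the derivative of $\mathbb E[h(X)1\{g(X)\ge\gamma\}]$ with respect to a parameter $\theta$.

**Example 1 (IPA)** If $\theta$ enters differentiably through the coefficients of $h$ only, the derivative is (1) with $f=\partial h/\partial\theta$.

**Example 2 (LR)** If $\theta$ enters differentiably through the mean $\mu(\theta)$ only, the derivative is (1) with $f(x)=\mu'(\theta)^\top\Sigma^{-1}(x-\mu(\theta))\,h(x)$.

Let $x_i^*$ minimize $(x-\mu)^\top\Sigma^{-1}(x-\mu)$ over $K_i$, and let $\phi$ be the density of $X$. The sampling density and the likelihood ratio are
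$$p(x)=\frac1n\sum_{i=1}^n\phi(x-x_i^*+\mu),\qquad L(x)=\frac{\phi(x)}{p(x)}.\tag{2}$$
Thus $p$ is the equal mixture of the laws $N(x_i^*,\Sigma)$. The estimator of (1) is $f(\tilde X)L(\tilde X)1\{g(\tilde X)\ge\gamma\}$ with $\tilde X\sim p$.

The only result we quote is the decomposition theorem for polyhedra (Schrijver 1986, Corollary 7.1b): *every polyhedron can be written as $Q+V$, where $Q$ is a polytope, hence bounded and convex, and $V$ is a convex cone.*

**Theorem 1** Under Assumption 1, there is a constant $C$, depending only on $\mu,\Sigma,f,g$, such that for all large $\gamma$,
$$\frac{\mathbb E\left[f(\tilde X)^2L(\tilde X)^2\,1\{g(\tilde X)\ge\gamma\}\right]}{P(g(X)\ge\gamma)^2}\le C\,n\,\gamma^{2k+d}.\tag{3}$$
In particular, for bounded $n$ the ratio does not grow exponentially as $\gamma\to\infty$.

*Proof.* The substitution $x\mapsto\Sigma^{-1/2}(x-\mu)$ preserves the assumption, the sampler, and the ratio, so we take $\mu=0$ and $\Sigma=I$.

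*Step 1: a ball inside the rare-event set.* Decompose $R_j=Q_j+V_j$, and fix $\gamma_0$ with $\ell_j\le\gamma_0$ on $Q_j$ for all $j$. In each nonempty set
$$U_j=\{y\in\operatorname{int}R_j:\ \ell_j(y)>\gamma_0\}$$
fix an open ball $B_j$. Let $D$ bound $\|b-q\|$ for all such $j$ and all $b\in B_j$, $q\in Q_j$. None of these choices depends on $\gamma$.

Let $\gamma>\gamma_0$. Almost every $x\in S_\gamma$ lies in some $U_j$. For such an $x$, write $x=q+v$ with $q\in Q_j$ and $v\in V_j$, and put $\varepsilon=1/(1+\|x\|)$. For every $b\in B_j$, the point $y=x+\varepsilon(b-q)$ satisfies
$$\begin{aligned}
y&=\big[(1-\varepsilon)q+\varepsilon b\big]+v\ \in\ R_j+V_j=R_j,\\
\ell_j(y)&=\ell_j(x)+\varepsilon\big(\ell_j(b)-\ell_j(q)\big)\ \ge\ \gamma,\\
\|y\|^2&\le(\|x\|+\varepsilon D)^2\ \le\ \|x\|^2+2D+D^2.
\end{aligned}$$
These points $y$ form an open ball of volume $\varepsilon^d\operatorname{vol}(B_j)$. By the first two lines, the ball lies in $S_\gamma$. By the third, $\phi\ge e^{-D-D^2/2}\phi(x)$ on it. Hence, for a constant $C_1$ independent of $x$ and $\gamma$,
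$$e^{-\|x\|^2/2}\le C_1(1+\|x\|)^d\,P_\gamma.\tag{4}$$
Both sides are continuous in $x$, and each $K_i$ is full-dimensional, so (4) holds at every point of every $K_i$.

Since $P_\gamma>0$, some $U_j$ is nonempty. Fix one point $z=q+v$ in it. The ray $z+tv$, $t\ge0$, stays in $\operatorname{int}R_j$, and $g$ increases along it with slope $\ell_j(z)-\ell_j(q)>0$. So $S_\gamma\cap U_j$ contains a point of norm $O(\gamma)$, and (4) at that point gives
$$\log(1/P_\gamma)=O(\gamma^2).\tag{5}$$

*Step 2: the likelihood ratio.* Let $x\in K_i$ and $a=x_i^*$. As $a$ is the point of least norm in the convex set $K_i$, we have $\|a\|\le\|x\|$ and $a^\top x\ge\|a\|^2$. Keeping only the $i$th term of $p$ and applying (4) at $a$,
$$L(x)\le n\,e^{\|a\|^2/2-a^\top x}\le n\,e^{-\|a\|^2/2}\le C_1n(1+\|x\|)^d\,P_\gamma.\tag{6}$$

*Step 3: integration.* Choose $F$ with $|f(x)|\le F(1+\|x\|)^k$, and put $m=2k+d$. The numerator of (3) equals $\mathbb E[f(X)^2L(X)1\{X\in S_\gamma\}]$, so by (6) it is at most
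$$C_1F^2n\,P_\gamma\ \mathbb E\left[(1+\|X\|)^m1\{X\in S_\gamma\}\right].$$
Split this expectation at $\|X\|=T$, where $T=2\sqrt{\log(1/P_\gamma)}$. Since $1\le P_\gamma e^{\|x\|^2/4}$ whenever $\|x\|\ge T$,
$$\mathbb E\left[(1+\|X\|)^m1\{X\in S_\gamma\}\right]\le P_\gamma(1+T)^m+P_\gamma\,\mathbb E\left[(1+\|X\|)^me^{\|X\|^2/4}\right].$$
The last expectation is a finite constant, and $T=O(\gamma)$ by (5). This proves (3). $\square$

The proof uses nothing about $f$ except its growth bound, and it does not use that the $K_i$ are disjoint. Taking $f=1$ shows that the sampler (2) is efficient for the probability itself, with ratio $O(n\gamma^d)$. For gradients, counting degrees gives the following.

**Corollary 2 (IPA and LR)** Let the pieces of $h$ have degree at most $s$, and suppose that Assumption 1 holds for the resulting $f$. Then the ratio in (3) is $O(n\gamma^{2s+d})$ in Example 1 and $O(n\gamma^{2s+2+d})$ in Example 2.

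## 3 EXAMPLES

We use two exact calculations to show that the degree in (3) cannot be lowered in general, and that the rare-event sets cannot vary arbitrarily with $\gamma$.

### 3.1 An Orthant

Let $X\sim N(0,I_d)$, $g(x)=\min_r x_r$, and $f(x)=x_1^k$. Then $S_\gamma=[\gamma,\infty)^d$, so we may take $n=1$, with dominating point $(\gamma,\dots,\gamma)$ and $L(x)=\prod_{r=1}^d e^{\gamma^2/2-\gamma x_r}$.

Let $\bar\Phi$ be the standard normal tail function. Completing the square gives
$$\mathbb E\left[e^{\gamma^2/2-\gamma X_1}1\{X_1\ge\gamma\}\right]=e^{\gamma^2}\bar\Phi(2\gamma).$$
Since $f^2\ge\gamma^{2k}$ on $S_\gamma$ and $\bar\Phi(t)\sim e^{-t^2/2}/(t\sqrt{2\pi})$, the ratio in (3) is at least
$$\gamma^{2k}\left(\frac{e^{\gamma^2}\bar\Phi(2\gamma)}{\bar\Phi(\gamma)^2}\right)^d\sim\left(\frac\pi2\right)^{d/2}\gamma^{2k+d}.$$
Thus the degree $2k+d$ is attained for every $k$ and $d$.

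### 3.2 A Thin Interval

Let $X\sim N(0,1)$ and $f=1$, and replace $S_\gamma$ by $I_\gamma=[\gamma,\gamma+e^{-\gamma}]$. Each $I_\gamma$ is a full-dimensional polyhedron, but these intervals are not the superlevel sets of one function $g$. The sampler is $\tilde X\sim N(\gamma,1)$, and $P(\tilde X\in I_\gamma)\le e^{-\gamma}$. By the Cauchy–Schwarz inequality,
$$P(X\in I_\gamma)^2\le e^{-\gamma}\,\mathbb E\left[L(\tilde X)^2\,1\{\tilde X\in I_\gamma\}\right],$$
so the ratio is at least $e^\gamma$. Full-dimensionality at each level is therefore not enough by itself. The theorem relies on $g$ being fixed, which our proof uses through the fixed balls $B_j$.

## 4 CONCLUSION

We have reproved the efficiency theorem of Bai et al. (2022a) for Gaussian inputs, piecewise polynomial integrands, and superlevel sets of a fixed piecewise linear function. The decomposition of a polyhedron into a polytope and a cone supplies a small ball near almost every point of the rare-event set, and this ball replaces the asymptotic analysis of polyhedral Gaussian probabilities. The resulting bound has degree $2k+d$, which is the best possible in terms of $k$ and $d$ alone.
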